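\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Threshold Theorem for Quantum Random Access Memory,\\ and Sparse Support Vector Machines on Noisy Hardware}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a noisy quantum random access memory (QRAM) can be made fault tolerant at polylogarithmic total cost per read. For any constant $\kappa>0$, a table of $N$ bits is encoded once into $N^{1+\kappa}$ bits. If a call to the device holding these bits has infidelity below roughly $(\log N)^{-1-2/\kappa}$, then the original table can be read in superposition, with any error $\delta$, using $\polylog(N/\delta)$ calls, gates and classical operations. The noise may be coherent, persistent and data-dependent, and no error correction takes place inside the device. The closest earlier protocol needs $\Omega(N)$ classical operations for every read. Our theorem applies to every algorithm that uses QRAM for classical data. For Sparse Support Vector Machines with $p$ features, we exhibit training problems that take $\tilde O(\sqrt p)$ time on the encoded noisy memory. The same problems need $\tilde\Omega(p)$ calls to an equally noisy memory holding the raw data, and $\Omega(p)$ classical reads even with the encoding.
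\end{abstract}

\section{Introduction}

Many quantum algorithms for learning from large datasets assume a quantum random access memory \cite{GLM}, a device that stores a classical table and can be read at a superposition of addresses. Speedups for least-squares Support Vector Machines (SVMs) \cite{RML}, maximum-margin classifiers \cite{LCW} and the Lasso \cite{CW} all rest on such access. Saeedi and Arodz \cite{SA} added Sparse SVM to this list, by identifying data models on which a quantum linear programming solver trains the classifier in sublinear time. They also point out that the feasibility of a large QRAM is disputed.

Much of the dispute concerns noise. A speedup of the square-root type reads a table of $N$ bits a number of times that is polynomial in $N$, so a direct implementation needs inverse-polynomial error per read \cite{AGJMS}. A better algorithm does not remove this requirement, since search with an oracle that fails at rate $\gamma$ needs $\Omega(\gamma N)$ calls \cite{RS,Ros}. One could correct errors on every component of the memory. That takes $\Omega(N)$ active hardware, which could instead be used as a parallel classical computer \cite{JR}.

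What is wanted is a way for a small fault-tolerant processor to obtain reliable reads from a large uncorrected device. Dalzell et al.\ \cite{DGH} gave such a protocol with polylogarithmic quantum cost, but it recomputes and reloads the table several times during every read. A read therefore costs $\Omega(N)$ classical operations, as much as scanning all the data. They left open whether the total cost can be polylogarithmic.

\subsection{Our Contribution}

We show that it can, once the infidelity of the device is below an inverse-polylogarithmic threshold (Theorem~\ref{thm:main} and Corollary~\ref{cor:polylog}). The stored table never changes during a read. Neither the table nor the threshold depends on the target error, so one device supports arbitrarily long computations. The only assumption on the noise is a bound on the entanglement fidelity of each call, which is an average over addresses. The resulting reads are accurate on every input state.

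The construction combines two known tools: the low-degree extensions of private information retrieval \cite{BF,CGKS}, and quantum polynomial codes \cite{AB,CGL}. The device stores a low-degree extension of the table. To read an address, the processor prepares a superposition of curves through that address, and sends the other points of the curve to the device one at a time. Any few of these points are independent of the address, so a few failed calls cannot decohere it.

The theorem extends to memories with classical writes (Theorem~\ref{thm:dynamic}), and it preserves the running time of Quantum Sparse SVM (Theorem~\ref{thm:svm}). Three lower bounds complement it. Without encoding, the training speedup is lost (Theorem~\ref{thm:raw}). The encoding alone gives classical algorithms no such speedup (Theorem~\ref{thm:classical}). Finally, no transversal stabilizer scheme of polylogarithmic size tolerates noise above $O(\log\log N/\log N)$ (Theorem~\ref{thm:barrier}), so the exponent $1+2/\kappa$ in our threshold approaches the best possible one for this class.

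The threshold is not a constant, and we do not claim practical overheads. As is usual with QRAM, sublinear training times are measured after the data have been loaded. We account for the cost of loading separately.

\section{Background on Sparse Linear Models and Codes}

A training set consists of $m$ samples $(x_i,y_i)\in[-1,1]^p\times\{-1,1\}$, with entries of $O(\log(mp))$ bits. For a regularization constant $0<\lambda\le1$, Sparse SVM minimizes
\begin{equation}\label{eq:svm}
\hat L(\beta)=\frac1m\sum_{i=1}^m\max(0,1-y_i\beta^Tx_i)+\lambda\|\beta\|_1 .
\end{equation}
Training to error $\varepsilon$ means returning, with probability at least $2/3$, a vector $\beta$ with $\hat L(\beta)\le\min\hat L+\varepsilon$. Logarithms are binary, $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors, and $\|\cdot\|$ is the Euclidean or operator norm.

For $q$ a power of two, $\F_q$ is the field with $q$ elements, and $\Tr:\F_q\to\F_2$ is its trace, a nonzero $\F_2$-linear map. We use the identity
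\begin{equation}\label{eq:powersum}
\sum_{z\in\F_q}P(z)=0\qquad\text{for every polynomial $P$ over $\F_q$ with }\deg P<q-1 .
\end{equation}
We also use Reed--Solomon syndrome decoding \cite{Mas}. A vector $(e_z)_{z\in\F_q^*}$ with at most $s$ nonzero entries can be recovered, in $O(qs)$ field operations, from the sums $\sum_ze_zz^k$ for any $2s$ consecutive integers $k$.

A set of qubits of a stabilizer code is \emph{correctable} if its erasure can be reversed. A code-preserving unitary supported on a correctable set acts on the code space as a scalar. By the cleaning lemma \cite{BT}, every logical Pauli operator is implemented by a physical Pauli operator that acts trivially on a given correctable set.

\section{Training Sparse SVM using Noisy Quantum Memory}

\subsection{The Linear Program and its Solver}\label{sec:solver}

Following \cite{SA}, write $\beta=\beta^+-\beta^-$ and express (\ref{eq:svm}) as
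\begin{equation}\label{eq:lp}
\min_{\xi,\beta^+,\beta^-\ge0}\ \frac1m\sum_i\xi_i+\lambda\sum_j(\beta_j^++\beta_j^-)
\quad\text{s.t.}\quad y_i(\beta^+-\beta^-)^Tx_i\ge1-\xi_i\ \text{ for all } i .
\end{equation}
Let $R\ge1$ be a known bound on the $L_1$ norm of an optimal solution. The $L_1$ norm of an optimal dual solution equals $\min\hat L$, which is at most one.

The solver of van Apeldoorn and Gily\'en \cite[Theorem 13]{AG} then finds an $\varepsilon$-feasible, $\varepsilon$-optimal solution with high probability, using $\tilde O(\sqrt{m+p}\,(R/\varepsilon)^3)$ gates and memory reads. It has $\tilde O((R/\varepsilon)^2)$ iterations, each of which makes polylogarithmically many classical writes to a quantum-readable working memory. Its output satisfies $\hat L(\beta)\le\min\hat L+2\varepsilon$. These guarantees assume perfect reads.

\subsection{Data Access Model}\label{sec:model}

A perfect read of a table $f\in\{0,1\}^N$ is the unitary $O_f\ket a=(-1)^{f(a)}\ket a$. This covers the usual oracle $\ket{a,b}\mapsto\ket{a,b\oplus f(a)}$: store the table $(a,b)\mapsto bf(a)$, and apply a Hadamard gate to $b$ before and after the read. Longer words are read bit by bit.

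We treat the processor as noiseless, which costs a polylogarithmic factor by standard fault tolerance \cite{AB}. Errors in moving qubits between the processor and the memory device are charged to the device.

A device holding a table $g\in\{0,1\}^S$ acts on an address register $\mathcal A=\mathbb C^S$ and on an arbitrary finite-dimensional environment. Let $\tau$ denote the normalized partial trace over address registers. For one register, $\tau(M)=S^{-1}\sum_a\bra aM\ket a$.

\begin{mydef}\label{def:noise}
A \emph{$\gamma$-noisy call} to $g$ is an isometry $V:\mathcal A\otimes\mathcal E\to\mathcal A\otimes\mathcal E'$ such that $G=\tau(VO_g)$ satisfies $G^\dagger G\succeq(1-\gamma)I$. A device is \emph{$\gamma$-noisy} if all its calls are. The isometry may depend on $g$ and may change from call to call. The output environment of each call is the input environment of the next.
\end{mydef}

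If the environment starts in the state $\ket e$, then $\|G\ket e\|^2$ is the entanglement fidelity of the call with $O_g$. The definition asks that this fidelity be at least $1-\gamma$ whatever the device remembers. It covers arbitrary failures of probability $\gamma$, coherent over-rotations, and a fixed $\gamma/4$ fraction of cells that always return the wrong bit.

For bucket-brigade memories, the query infidelity scales as $O(\epsilon_0\log^2S)$ in the component error rate $\epsilon_0$ \cite{HLGJ}. With this scaling, an inverse-polylogarithmic $\gamma$ corresponds to an inverse-polylogarithmic $\epsilon_0$.

Our goal is the following worst-case guarantee.

\begin{mydef}
An isometry $W$ on an address register and an environment is a \emph{$\delta$-accurate read} of $f$ if $\|W-O_f\otimes\Lambda\|\le\delta$ for some isometry $\Lambda$ of the environment alone. Registers that the processor discards count as part of the output environment.
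\end{mydef}

Replacing $O_f\otimes\Lambda$ by $W$ changes any joint state by at most $\delta$ in trace distance. Hence running an algorithm with $Q$ such reads changes its output distribution by at most $Q\delta$ in total variation.

\section{Lower Bounds for Noisy Quantum Memory}

\subsection{Training on Raw Data}\label{sec:family}

We use one family of training sets throughout. Let $m$ be even, $p=2K$ and $\lambda=1/2$. Take $u,v\in\{0,1\}^K$ with exactly one index $k^*$ such that $u_{k^*}=v_{k^*}=1$. Half of the samples are positive, and their features $2k-1$ and $2k$ both equal $u_k$. The other half are negative, and these two features equal $-v_k$.

Let $J=\{2k^*-1,2k^*\}$. The unit vector with equal positive weights on $J$ has margin $\sqrt2>1$ on every sample. These are therefore sparse truncated subgaussian problems in the sense of \cite{SA}.

For every $\beta$ we have $\hat L(\beta)\ge\max(0,1-\|\beta\|_1)+\|\beta\|_1/2\ge1/2$. A unit weight on one feature of $J$ attains this value with $\xi=0$, so we can take $R=1$. Bounding each hinge loss below by its linear part gives $\hat L(\beta)\ge1-\|\beta_J\|_1/2$. Thus $\hat L(\beta)\le3/4$ forces $\|\beta_J\|_1\ge1/2$ and $\|\beta\|_1\le3/2$. Consequently,
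\begin{equation}\label{eq:find}
\text{training to error $1/4$ and sampling $j\propto|\beta_j|$ finds $k^*$ with probability at least $2/9$.}
\end{equation}

Consider a benign $\gamma$-noisy device. Each call independently works perfectly with probability $1-\gamma$. Otherwise it loses the address register, returns a fixed state, and reports the loss. The \emph{raw table} lists the bits of the training set in fixed positions. The next proof adapts the argument of Regev and Schiff \cite{RS}.

\begin{theorem}\label{thm:raw}
If this device holds the raw table and $p\ge100$, then training to error $1/4$ on the family above requires at least $\gamma p/800$ calls.
\end{theorem}
\begin{proof}
Fix $v=(1,\dots,1)$. Let $f_k$ be the table in which $u$ has a single one, at position $k$, and let $f_0$ be the table for $u=0$. The sets $A_k$ of addresses where $f_k\ne f_0$ are disjoint. Let $P_k$ project the address register onto $A_k$.

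Purify an algorithm that makes $Q$ calls, with each lost register moved to a fresh cell of the environment. Let $\psi_k$ be the state on input $f_k$. For $k\ge1$, let $\phi_k$ be the projection of $\psi_k$ onto the event that no lost address lies in $A_k$. This projection acts only on the environment, so operations of the processor preserve $\|\phi_k-\psi_0\|$.

Just before a call, put $a=P_k\phi_k$ and $b=P_k\psi_0$. The call changes $\|\phi_k-\psi_0\|^2$ by
\[
(1-\gamma)\|a+b\|^2+\gamma\|b\|^2-\|a-b\|^2\le-\gamma\|a\|^2+4\|a\|\|b\|\le4\|b\|^2/\gamma .
\]
Since $\sum_k\|P_k\psi_0\|^2\le1$, the final states satisfy $\sum_k\|\phi_k-\psi_0\|^2\le4Q/\gamma$.

Let $M_k$ project onto the event that the procedure in (\ref{eq:find}) does not output $k$. It acts only on the processor, so
\[
\|M_k\psi_0\|\le\|M_k\phi_k\|+\|\phi_k-\psi_0\|\le\|M_k\psi_k\|+\|\phi_k-\psi_0\| .
\]
Taking root mean squares over $k$ gives $\sqrt{1-1/K}\le\sqrt{7/9}+\sqrt{4Q/(\gamma K)}$. For $K\ge50$ the last term must be at least $1/10$.
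\end{proof}

\subsection{Limits of Transversal Schemes}

A \emph{transversal stabilizer scheme} for $N$-bit tables starts from a stabilizer code on $\ell$ qubits, grouped into blocks, and an arbitrary isometry $E$ from $\mathbb C^N$ into the code space. For every table $f$ it provides a unitary $U_f$ that is a tensor product over the blocks, preserves the code space, and satisfies $U_fE=EO_f$. Each block stands for one call to a device, whose contents may depend on $f$ in any way.

Our construction has this form. The following bound adds a counting step to the commutator argument of Bravyi and K\"onig \cite{BK} and Pastawski and Yoshida \cite{PY}.

\begin{theorem}\label{thm:barrier}
Let $k\ge2$ be an integer. Suppose that erasing each block independently with probability $1/k$ gives a correctable set with probability greater than $1-1/k$. Then $N\le(2\ell+1)^{k-1}$. In particular, $\ell=\polylog N$ forces $1/k=O(\log\log N/\log N)$.
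\end{theorem}
\begin{proof}
Color the blocks uniformly at random with $k$ colors. By a union bound, some coloring has all its classes $C_1,\dots,C_k$ correctable. Let $\mathcal G_j$ be the set of logical unitaries, modulo phase, implemented by code-preserving block products supported on $C_1\cup\dots\cup C_j$. Then $|\mathcal G_1|=1$.

Let $U$ implement $\bar U\in\mathcal G_j$. Implement a logical Pauli generator $\bar P$ by a Pauli operator $P$ that is trivial on $C_j$. Then $UPU^\dagger P^\dagger$ implements an element of $\mathcal G_{j-1}$. This element determines the Hermitian operator $\bar U\bar P\bar U^\dagger$ up to sign. There are at most $2\ell$ generators, and their images determine $\bar U$ up to phase.

Hence $|\mathcal G_j|\le(2|\mathcal G_{j-1}|)^{2\ell}$, and by induction $1+\log|\mathcal G_k|\le(2\ell+1)^{k-1}$. The operators $O_f$ take $2^{N-1}$ values modulo phase, so $|\mathcal G_k|\ge2^{N-1}$.
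\end{proof}

\section{Speedup with Encoded Quantum Memory}

In Theorem~\ref{thm:raw}, a lost address tells the environment which feature the algorithm was examining. We now encode the table so that a lost address tells it nothing. We state the results first, and defer the lemmas to Section~\ref{sec:lemmas}.

\subsection{Encoded Tables and the Threshold Theorem}

\begin{mydef}\label{def:table}
Let $N\ge2^{11}$ and $n=\lceil\log N\rceil$, and choose an integer $2\le d\le n$. Put $h=\lceil N^{1/d}\rceil$, and let $q$ be the least power of two with $q\ge2ndh$. Fix a set $H\subset\F_q$ of size $h$ and an element $\omega$ with $\Tr\omega=1$. Identify the $N$ addresses with points of $H^d$ through their base-$h$ digits, and extend the table $f$ to $H^d$ by zeros.

Let $F:\F_q^d\to\F_q$ be the unique polynomial of degree less than $h$ in each variable that equals $\omega f$ on $H^d$. The \emph{encoded table} has $S=q^d$ bits and is given by
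\[
g(a)=\Tr F(a),\qquad a\in\F_q^d .
\]
\end{mydef}

Since $2\le h\le2N^{1/d}$, we have
\begin{equation}\label{eq:sizes}
q<4ndh\le8ndN^{1/d},\qquad S\le(8nd)^dN .
\end{equation}

\begin{theorem}[Threshold theorem for QRAM]\label{thm:main}
The map $f\mapsto g$ is $\F_2$-linear and is computable in $O(qS)$ field operations. Suppose that $g$ is held by a $\gamma$-noisy device with
\[
\gamma\le\frac1{400\,d\,N^{1/d}} .
\]
Then for every integer $k\ge1$ there is a procedure that performs a $2^{-n^k/2}$-accurate read of $f$ with at most $q^k$ calls and $O(q^{k+3})$ quantum and classical operations. The procedure depends neither on $f$ nor on the noise.
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{lem:curve}. By Lemma~\ref{lem:suppress}, $q-1$ calls to $g$ that are $\gamma$-noisy can be combined into one call to the same table that is $\gamma'$-noisy, where
\[
\gamma'=(q-1)\binom{q-1}{n}\gamma^n\le q(eq\gamma/n)^n\le q(11dh\gamma)^n .
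\]
If $\gamma'<1$, the combined call is also a $2\sqrt{\gamma'}$-accurate read of $g$.

We apply this construction recursively $k$ times. Set $\gamma_0=\gamma$, $\gamma_{j+1}=q(11dh\gamma_j)^n$ and $\theta_j=88dh\gamma_j$. The hypothesis gives $\theta_0\le1/2$. Using $2\le d\le n$ and $n\ge11$,
\[
88dhq\le352nd^2h^2\le1408\,n^32^n\le8^n .
\]
Therefore $\theta_{j+1}=88dhq\,8^{-n}\theta_j^n\le\theta_j^n$, and $2\sqrt{\gamma_k}\le\sqrt{\theta_k}\le2^{-n^k/2}$.

The recursion makes $(q-1)^k$ calls to the device. It runs the encoder and decoder of Lemma~\ref{lem:decode} at most $2q^{k-1}$ times, at a cost of $O(q^4)$ each. Finally, $g$ agrees with $f$ on $H^d$. To read $f$, we convert the address reversibly to base $h$, read $g$, and convert back. The conversions take $O(n^3)$ gates.
\end{proof}

\begin{corollary}\label{cor:polylog}
Fix $\kappa>0$ and let $N$ be sufficiently large. A table of $N$ bits can be encoded into at most $N^{1+\kappa}$ bits, in time $\tilde O(N^{1+\kappa})$, so that the following holds. On any device with $\gamma\le n^{-1-2/\kappa}$, and for every $0<\delta\le1/2$, a $\delta$-accurate read takes at most $(2n\log(1/\delta))^{2+2/\kappa}$ calls and $\polylog(N/\delta)$ other operations.
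\end{corollary}
\begin{proof}
Take $d=\lfloor\kappa n/(2\log n)\rfloor$. For large $N$ we have $\max(2,\kappa)\le d\le n/16$, so (\ref{eq:sizes}) gives
\[
S\le(n^2/2)^dN\le2^{\kappa(n-1)}N\le N^{1+\kappa}.
\]
Also $n/d=(2/\kappa)\log n+o(1)$, so $dN^{1/d}=o(n^{1+2/\kappa})$. Thus the hypothesis of Theorem~\ref{thm:main} holds, and $q\le n^{2+2/\kappa}$. Take the least $k\ge1$ with $n^k\ge2\log(1/\delta)$. It satisfies $n^k\le2n\log(1/\delta)$.
\end{proof}

The table can also be made almost linear. With $d=\lceil\sqrt{n/\log n}\rceil$ and $k=2$, Theorem~\ref{thm:main} gives size and encoding time $N^{1+o(1)}$, threshold $N^{-o(1)}$, and reads of cost $N^{o(1)}$ with error $2^{-n^2/2}$.

Many algorithms, including the solver of Section~\ref{sec:solver}, also write classical data to memory as they run. We handle writes by the logarithmic method of Bentley and Saxe \cite{BS}. Loading a table into a device is charged one operation per stored bit.

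\begin{theorem}\label{thm:dynamic}
Fix $\kappa>0$ and let $M$ be sufficiently large. Consider an algorithm with a quantum-readable memory that is initially zero and has $O(\log M)$-bit addresses. Suppose that it uses $T\le M$ gates and reads, and $w\le M$ classical bit writes. It can be simulated to total variation error $1/M$, in total time $(T+w^{1+\kappa})\polylog M$, using $O(\log M)$ devices with $\gamma\le(2\log M)^{-1-2/\kappa}$.
\end{theorem}
\begin{proof}
Record each write as a triple of address, time and value. For each nonzero binary digit $2^i$ of the current number of writes, keep a sorted list of $2^i$ records. A new write merges lists in the way a binary counter carries.

Each new list is encoded by Corollary~\ref{cor:polylog} and loaded into its own device. Short lists are padded to the constant minimum size. Before encoding, every table has $O(M\log M)\le M^2/2$ bits, so the noise is below its threshold. A list of length $2^i$ is built at most $w/2^i$ times, at cost $2^{i(1+\kappa)}\polylog M$ each time. The total is $w^{1+\kappa}\polylog M$.

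To read an address, run a reversible binary search in each list, use the value in the latest matching record (zero if there is none), and uncompute the searches. This takes $\polylog M$ table reads. Making each of them $M^{-3}$-accurate keeps the total error below $1/M$.
\end{proof}

Since $\kappa$ is arbitrary, an algorithm whose running time already includes writing its tables keeps its exponent, up to an arbitrarily small loss. For Sparse SVM, the training time is preserved up to logarithmic factors.

\begin{theorem}\label{thm:svm}
Fix $0<\kappa\le1/2$. There is a constant $c$ such that the following holds for devices with $\gamma\le(c\log(mpR/\varepsilon))^{-1-2/\kappa}$. After the training set has been encoded once, in time $\tilde O((mp)^{1+\kappa})$, Sparse SVM can be trained to error $\varepsilon\le1/2$ in total time
\[
\tilde O\big(\sqrt{m+p}\,(R/\varepsilon)^3\big).
\]
The encoding does not depend on $\lambda$, $R$ or $\varepsilon$.
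\end{theorem}
\begin{proof}
Run the solver of Section~\ref{sec:solver} with accuracy $\varepsilon/2$. Serve its reads of the training set by Corollary~\ref{cor:polylog}, with $\delta$ inverse polynomial in $mpR/\varepsilon$. Serve its working memory by Theorem~\ref{thm:dynamic}, with $M$ polynomial in $mpR/\varepsilon$. Each read becomes polylogarithmically more expensive. The $w=\tilde O((R/\varepsilon)^2)$ writes cost $\tilde O(w^{3/2})=\tilde O((R/\varepsilon)^3)$ in total.
\end{proof}

In the regime studied by Saeedi and Arodz, where $R$ is logarithmic, this gives time $\tilde O(\sqrt{m+p}/\varepsilon^3)$ on noisy memory.

\subsection{Speedup Compared to Classical Training on Encoded Data}

An encoding can make a classical task easier, so a fair comparison must give the classical algorithm the encoded table too. We use a reduction from communication complexity, as Aaronson and Wigderson \cite{AW} did for low-degree extensions.

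\begin{theorem}\label{thm:classical}
Give a randomized classical algorithm noiseless access to the bits of any fixed $\F_2$-linear encoding of the raw table. Training to error $1/4$ on the family of Section~\ref{sec:family} requires $\Omega(p)$ reads.
\end{theorem}
\begin{proof}
Let Alice hold $u$ and Bob hold $v$, with the promise that they have at most one common one. Deciding whether they have one requires $\Omega(K)$ bits of bounded-error communication, even with shared randomness \cite{Raz}.

Every encoded bit is the sum modulo two of a bit known to Alice and a bit known to Bob. They can therefore simulate $Q$ reads with $2Q$ bits of communication, stopping the algorithm if it tries to read more. They sample a candidate index as in (\ref{eq:find}), if the output permits it, and check the candidate with two more bits. The check never succeeds without a common one. With a common one, it succeeds with probability at least $2/9$. A constant number of repetitions decides the problem, so $Q=\Omega(K)$.
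\end{proof}

Take $m\le p$, $\kappa=1/2$, and $\gamma$ a small constant multiple of $\log^{-5}p$. On this family, quantum training on the encoded noisy memory takes $\tilde O(\sqrt p)$ time. Quantum training on the raw noisy memory of Theorem~\ref{thm:raw} takes $\tilde\Omega(p)$ calls, and classical training takes $\Omega(p)$ reads with either table.

\subsection{Error Analysis of Encoded Reads}\label{sec:lemmas}

It remains to construct one level of the recursion in Theorem~\ref{thm:main}. Keep the notation of Definition~\ref{def:table}, and put
\[
t=2n-1,\qquad r=q-1 .
\]
From $q\ge2ndh$ and $d,h\ge2$ we get $td(h-1)<q-1$ and $r\ge2t+1$. A \emph{curve} is a map $c:\F_q\to\F_q^d$ whose coordinates are polynomials of degree at most $t$. We start by showing that the encoded table has even parity along every curve.

\begin{lemma}\label{lem:curve}
The table $g$ agrees with $f$ on $H^d$, is $\F_2$-linear in $f$, and is computable in $O(qS)$ field operations. For every curve $c$,
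\[
g(c(0))=\sum_{z\in\F_q^*}g(c(z))\pmod 2 .
\]
\end{lemma}
\begin{proof}
Agreement follows from $\Tr\omega=1$. Linearity follows from that of interpolation and of the trace.

To compute $F$, first tabulate the $h$ univariate Lagrange polynomials for $H$ on $\F_q$, in $O(qh^2)$ operations. Then extend from $H$ to $\F_q$ one coordinate at a time. Each of the $d$ stages computes at most $S$ values, at cost $O(h)$ each. Since $dh\le q$ and $q^2\le S$, the total is $O(qS)$.

The polynomial $F(c(z))$ has degree at most $td(h-1)<q-1$. Apply (\ref{eq:powersum}) to it and take the trace.
\end{proof}

Index the basis of $\mathcal A$ by $\F_q^d$. We encode an address into $r$ address registers, called \emph{shares}, by
\[
\Enc\ket a=q^{-dt/2}\sum_{c:\,c(0)=a}\ \bigotimes_{z\in\F_q^*}\ket{c(z)} ,
\]
where the sum is over curves. This is the quantum polynomial code \cite{AB,CGL}, applied to each of the $d$ coordinates. Reading every share has the effect of reading the address, while few shares reveal nothing about it.

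\begin{lemma}\label{lem:shares}
The map $\Enc$ is an isometry with the following properties.
\begin{enumerate}
\item[(a)] $O_g^{\otimes r}\,\Enc=\Enc\,O_g$.
\item[(b)] If $M$ acts on the environment and on at most $t$ shares, then $\Enc^\dagger M\,\Enc=I\otimes\tau(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $q^{dt}$ curves with $c(0)=a$, and any $t+1$ values determine a curve. Hence $\Enc$ is an isometry. Part (a) is the parity identity of Lemma~\ref{lem:curve}.

For (b), expand $\bra{a'}\Enc^\dagger M\,\Enc\ket a$ over pairs of curves $c',c$. At least $r-t\ge t+1$ shares are untouched by $M$, so only pairs with $c'=c$ contribute. In particular $a'=a$. For a uniform curve with $c(0)=a$, the values at any $t$ nonzero points are independent and uniform. The remaining sum is therefore the average of the diagonal blocks of $M$, which is $\tau(M)$.
\end{proof}

The decoder is the standard one. We describe it to fix its cost.

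\begin{lemma}\label{lem:decode}
There is an isometry $\Dec$ from the $r$ shares to $\mathcal A$ and a syndrome register with the following property. If $M$ is a sum of operators, each acting on the environment and on fewer than $n$ shares, then $\Dec\,M\,\Enc=I\otimes\Lambda$ for some operator $\Lambda$ from the environment to the environment and the syndrome register. Both $\Enc$ and $\Dec$ take $O(q^4)$ operations.
\end{lemma}
\begin{proof}
We treat each of the $d$ coordinates separately. The evaluation map
\[
(c_0,\dots,c_{r-1})\mapsto(y_z)_{z\in\F_q^*},\qquad y_z=\sum_kc_kz^k,
\]
is $\F_2$-linear, with inverse $c_k=\sum_zy_zz^{-k}$. It therefore has a circuit of $O((q\log q)^2)$ CNOT gates. The encoder places the address coordinate in register $c_0$, puts $c_1,\dots,c_t$ in uniform superposition, sets the other registers to zero, and applies this circuit. The decoder begins by inverting the circuit.

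A Pauli error has the form $\ket y\mapsto(-1)^{\Tr\sum_zw_zy_z}\ket{y+e}$, up to phase. After the inversion, it acts on register $k$ as
\[
\ket{c_k}\mapsto(-1)^{\Tr(\check w_kc_k)}\ket{c_k+\hat e_k},\qquad
\check w_k=\sum_zw_zz^k,\quad\hat e_k=\sum_ze_zz^{-k}.
\]
Measuring registers $1,\dots,t$ in the Hadamard basis reveals $\check w_1,\dots,\check w_t$. Measuring registers $t+1,\dots,r-1$ in the standard basis reveals at least $t$ consecutive values $\hat e_k$.

Suppose that the error touches fewer than $n$ shares. Since $t\ge2(n-1)$, syndrome decoding recovers $w$ and $e$, and the decoder undoes the Pauli error on register $0$. If syndrome decoding fails, it applies no correction. Let $\Dec$ be this procedure, with the measurement records kept in the syndrome register.

For each Pauli error $P$ on fewer than $n$ shares, we have shown that $\Dec\,P\,\Enc=I\otimes\ket{\sigma_P}$ for some vector $\sigma_P$. Expanding $M$ in such Pauli operators, with coefficients acting on the environment, proves the claim. The total cost is $dq^2\polylog q=O(q^4)$.
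\end{proof}

We can now bound the effect of the noise. We expand the calls into fault paths, as in threshold theorems for non-Markovian noise \cite{AGP}. In our model, a single fault need not be small in operator norm. It is small only on a maximally mixed address, and Lemma~\ref{lem:shares}(b) supplies such addresses.

\begin{lemma}\label{lem:suppress}
Let $V_1,\dots,V_r$ be consecutive $\gamma$-noisy calls to $g$, with $V_j$ applied to the $j$-th share. Put
\[
W=\Dec\,V_r\cdots V_1\,\Enc,\qquad\gamma'=r\binom rn\gamma^n .
\]
Then $W$ is a $\gamma'$-noisy call to $g$. If $\gamma'<1$, it is also a $2\sqrt{\gamma'}$-accurate read of $g$.
\end{lemma}
\begin{proof}
\emph{Separating the faults.} Let $U_j=V_jO_g$, with $O_g$ acting on share $j$. Since $O_g^2=I$, and $O_g$ commutes with the calls on other shares, Lemma~\ref{lem:shares}(a) gives
\[
W=\Dec\,U_r\cdots U_1\,\Enc\,O_g .
\]
Write $U_j=G_j+B_j$, where $G_j=\tau(U_j)$ acts only on the environment. Then $\tau(B_j)=0$, and $I=\tau(U_j^\dagger U_j)=G_j^\dagger G_j+\tau(B_j^\dagger B_j)$. By Definition~\ref{def:noise},
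\begin{equation}\label{eq:fault}
\tau(B_j)=0,\qquad G_j^\dagger G_j\preceq I,\qquad\tau(B_j^\dagger B_j)\preceq\gamma I .
\end{equation}
For $J\subseteq\{1,\dots,j\}$, let $M_{j,J}=A_j\cdots A_1$, where $A_i=B_i$ for $i\in J$ and $A_i=G_i$ otherwise. Expand the product $U_r\cdots U_1$ from the right, and stop expanding a term once it contains $n$ faults. This gives
\begin{equation}\label{eq:expand}
U_r\cdots U_1=\sum_{|J|<n}M_{r,J}+\sum_{j=n}^rU_r\cdots U_{j+1}Z_j,
\qquad Z_j=\sum_{|J|=n,\ \max J=j}M_{j,J}.
\end{equation}

\emph{Bounding $Z_j$.} Two sets $J,J'$ in the sum for $Z_j$ both contain $j$, so $|J\cup J'|\le2n-1=t$. By Lemma~\ref{lem:shares}(b),
\[
\Enc^\dagger M_{j,J'}^\dagger M_{j,J}\,\Enc=I\otimes\tau(M_{j,J'}^\dagger M_{j,J}).
\]
Write $M_{j,J'}=A_j'\cdots A_1'$. Only $A_i$ and $A_i'$ act on share $i$, so we can trace out the shares in the order $j,j-1,\dots,1$. The result is the environment operator $Y_0$ defined by
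\[
Y_j=I,\qquad Y_{i-1}=\tau\big((A_i')^\dagger\,Y_i\,A_i\big).
\]
If $i\in J\setminus J'$, then $Y_{i-1}=G_i^\dagger Y_i\,\tau(B_i)=0$. Thus $Y_0=0$ whenever $J\ne J'$. If $J=J'$, all the $Y_i$ are positive semidefinite. By (\ref{eq:fault}), $\|Y_{i-1}\|\le\gamma\|Y_i\|$ for $i\in J$, and $\|Y_{i-1}\|\le\|Y_i\|$ otherwise. Hence $\|Y_0\|\le\gamma^n$, and
\[
\|Z_j\,\Enc\|^2\le\binom{j-1}{n-1}\gamma^n .
\]

\emph{Decoding.} Lemma~\ref{lem:decode} applies to the first sum in (\ref{eq:expand}). Since $\Dec$ and all the $U_i$ are isometries, we obtain $W=O_g\otimes\Lambda+\Delta$ for some operator $\Lambda$, where
\[
\|\Delta\|\le\sum_{j=n}^r\sqrt{\binom{j-1}{n-1}\gamma^n}\le\sqrt{r\binom rn\gamma^n}=\sqrt{\gamma'} .
\]
The second step uses the Cauchy--Schwarz inequality and $\sum_{j=n}^r\binom{j-1}{n-1}=\binom rn$.

\emph{The two conclusions.} Put $X=\Delta O_g$ and $G=\tau(WO_g)=\Lambda+\tau(X)$. Then $WO_g=G+B$, where $B=X-I\otimes\tau(X)$ and $\tau(B)=0$. Since $WO_g$ is an isometry,
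\[
I-G^\dagger G=\tau(B^\dagger B)=\tau(X^\dagger X)-\tau(X)^\dagger\tau(X)\preceq\gamma'I .
\]
So $W$ is a $\gamma'$-noisy call.

Because $W$ is an isometry, $\|\Lambda e\|$ is within $\sqrt{\gamma'}$ of $1$ for every unit vector $e$. If $\gamma'<1$, the polar decomposition of $\Lambda$ therefore gives an isometry $\Lambda_0$ with $\|\Lambda-\Lambda_0\|\le\sqrt{\gamma'}$. It follows that $\|W-O_g\otimes\Lambda_0\|\le2\sqrt{\gamma'}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related Work}

The closest result is the distillation--teleportation protocol of Dalzell et al.\ \cite{DGH}. It tolerates much noisier devices than ours, with fidelity as low as $1/\polylog N$, and it does not enlarge the table. It assumes that the noise is independent of the stored data, and it spends $\Omega(N)$ classical operations on each read. We remove both requirements, in exchange for a lower threshold and a one-time encoding. To our knowledge, no earlier scheme reaches arbitrarily small error from an uncorrected device of polynomial size at polylogarithmic total cost per read.

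Arunachalam et al.\ \cite{AGJMS} and Jaques and Rattew \cite{JR} set out the obstacles to error-corrected QRAM. Our theorem addresses error correction only. The physical objections in \cite{JR} to building a cheap uncorrected device are a separate matter. Zhao et al.\ \cite{ZZN} avoid QRAM by processing a stream of samples, and obtain an advantage in space.

Lower bounds for noisy oracles are known for search \cite{RS,Ros} and for collision finding \cite{HLS}. They concern raw tables, as does Theorem~\ref{thm:raw}. For oracles whose only fault is to skip a call, Lolck, Man\v{c}inska and Paraashar \cite{LMP} make any algorithm robust at a roughly cubic cost in queries, which is too much to preserve a quadratic speedup.

Hiding a query on a random curve through a low-degree extension goes back to instance hiding \cite{BF} and private information retrieval \cite{CGKS}. Identities such as (\ref{eq:powersum}) have been used to implement fixed low-degree gates transversally, notably for magic state distillation \cite{CAB,KT}. What we add is that re-encoding the data makes the read of an arbitrary table transversal on a code of polylogarithmic length, and that this gives a threshold under a bound on average fidelity alone.

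It remains open whether a constant threshold is possible with a static table of polynomial size and polylogarithmic cost per read. By Theorem~\ref{thm:barrier}, such a scheme would have to go beyond transversal gates on stabilizer codes.

\begin{thebibliography}{99}
\small
\bibitem{GLM} V. Giovannetti, S. Lloyd, L. Maccone. Quantum random access memory. \emph{Phys. Rev. Lett.} 100, 160501, 2008.
\bibitem{RML} P. Rebentrost, M. Mohseni, S. Lloyd. Quantum support vector machine for big data classification. \emph{Phys. Rev. Lett.} 113, 130503, 2014.
\bibitem{LCW} T. Li, S. Chakrabarti, X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. \emph{ICML}, 2019.
\bibitem{CW} Y. Chen, R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086.
\bibitem{SA} S. Saeedi, T. Arodz. Quantum sparse support vector machines. arXiv:1902.01879.
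\bibitem{AGJMS} S. Arunachalam, V. Gheorghiu, T. Jochym-O'Connor, M. Mosca, P. V. Srinivasan. On the robustness of bucket brigade quantum RAM. \emph{New J. Phys.} 17, 123010, 2015.
\bibitem{RS} O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. \emph{ICALP}, 2008.
\bibitem{Ros} A. Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944.
\bibitem{JR} S. Jaques, A. G. Rattew. QRAM: a survey and critique. arXiv:2305.10310.
\bibitem{DGH} A. M. Dalzell, A. Gily\'en, C. T. Hann, S. McArdle, G. Salton, Q. T. Nguyen, A. Kubica, F. G. S. L. Brand\~ao. A distillation-teleportation protocol for fault-tolerant QRAM. arXiv:2505.20265.
\bibitem{BF} D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. \emph{J. ACM} 45(6), 1998.
\bibitem{AB} D. Aharonov, M. Ben-Or. Fault-tolerant quantum computation with constant error rate. \emph{SIAM J. Comput.} 38(4), 2008.
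\bibitem{CGL} R. Cleve, D. Gottesman, H.-K. Lo. How to share a quantum secret. \emph{Phys. Rev. Lett.} 83, 648, 1999.
\bibitem{Mas} J. L. Massey. Shift-register synthesis and BCH decoding. \emph{IEEE Trans. Inf. Theory} 15(1), 1969.
\bibitem{BT} S. Bravyi, B. Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 043029, 2009.
\bibitem{AG} J. van Apeldoorn, A. Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180.
\bibitem{HLGJ} C. T. Hann, G. Lee, S. M. Girvin, L. Jiang. Resilience of quantum random access memory to generic noise. \emph{PRX Quantum} 2, 020311, 2021.
\bibitem{BK} S. Bravyi, R. K\"onig. Classification of topologically protected gates for local stabilizer codes. \emph{Phys. Rev. Lett.} 110, 170503, 2013.
\bibitem{PY} F. Pastawski, B. Yoshida. Fault-tolerant logical gates in quantum error-correcting codes. \emph{Phys. Rev. A} 91, 012305, 2015.
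\bibitem{BS} J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms} 1(4), 1980.
\bibitem{AW} S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory} 1(1), 2009.
\bibitem{Raz} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theor. Comput. Sci.} 106(2), 1992.
\bibitem{AGP} P. Aliferis, D. Gottesman, J. Preskill. Quantum accuracy threshold for concatenated distance-3 codes. \emph{Quantum Inf. Comput.} 6(2), 2006.
\bibitem{ZZN} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
\bibitem{HLS} Y. Hamoudi, Q. Liu, M. Sinha. The NISQ complexity of collision finding. \emph{EUROCRYPT}, 2024.
\bibitem{LMP} D. R. Lolck, L. Man\v{c}inska, M. Paraashar. Quantum advantage with faulty oracle. arXiv preprint, 2024.
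\bibitem{CAB} E. T. Campbell, H. Anwar, D. E. Browne. Magic-state distillation in all prime dimensions using quantum Reed--Muller codes. \emph{Phys. Rev. X} 2, 041021, 2012.
\bibitem{KT} A. Krishna, J.-P. Tillich. Towards low overhead magic state distillation. \emph{Phys. Rev. Lett.} 123, 070507, 2019.
\end{thebibliography}

\end{document}
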